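# Minimax Analysis of Measure Consistency Regularization for Transport Maps under Adversarial Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transport maps are often learned from samples that contain both outliers and measurement errors. For maps with no regularity, the known upper and lower bounds for this task, due to Nietert and Goldfeld, disagree in the sample size, the perturbation level and the dimension. We close these gaps, up to a logarithmic factor in the sample-size term.

Suppose an adversary inspects $n$ samples from each of two distributions on $[0,1]^d$, replaces a fraction $\epsilon$ of them, and moves the rest by $\rho$ in $L^p$. We show that the minimax transportation error is of order $\sqrt d\,\big(\epsilon^{1/p}+\rho^{1/(p+1)}+n^{-1/(d\vee 2p)}\big)$, capped at $\sqrt d$, with constants depending only on $p$. The estimator runs gradient ascent on a measure consistency objective, takes $O_p(n^2)$ operations, and does not need to know $\epsilon$. Its analysis compresses the adversary at many resolutions, which shows that the training data cannot be used to steer the learned map into overfitting.

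**Index Terms.** Optimal transport, measure consistency regularization, adaptive contamination, minimax rate.

## I. Introduction

Domain adaptation, single-cell analysis and imputation all call for a rule that carries one population onto another. The two populations are typically observed separately, and the observations are imperfect. The optimal rule may also be discontinuous or may split mass, so it is best described by a Markov kernel.

Let $\mu,\nu$ be distributions on $[0,1]^d$ and let $p\ge1$. Nietert and Goldfeld [2] evaluate a kernel $\kappa$ by its *transportation error*
$$
\mathcal E_p(\kappa;\mu,\nu):=\Big[\Big(\int\|x-y\|^p\,d(\mu\otimes\kappa)\Big)^{1/p}-W_p(\mu,\nu)\Big]_++W_p(\kappa\mu,\nu).
$$
The two terms are the *optimality gap* and the *feasibility gap*. With an outlier fraction $\epsilon$ and a Wasserstein perturbation budget $\rho$, they obtain the bounds in Table I.

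**Table I. Bounds on the minimax error.** Our constants depend only on $p$.

| | Outliers | Perturbations | Sampling |
|---|---|---|---|
| Upper bound [2] | $\sqrt d\,\epsilon^{1/p}$ | $\sqrt d\,\rho^{1/(p+1)}$ | $O_{p,d}(n^{-1/(d+2p)})$ |
| Lower bound [2] | $\sqrt d\,\epsilon^{1/p}$ | $d^{1/4}\rho^{1/2}$ | $n^{-1/(d\vee2p)}$ |
| Theorem 5 (upper) | $\sqrt d\,\epsilon^{1/p}$ | $\sqrt d\,\rho^{1/(p+1)}$ | $\sqrt d\,(\log^{11}(2n)/n)^{1/(d\vee2p)}$ |
| Theorem 6 (lower) | $\sqrt d\,\epsilon^{1/p}$ | $\sqrt d\,\rho^{1/(p+1)}$ | $\sqrt d\,n^{-1/(d\vee2p)}$ |

We approach this problem through *measure consistency regularization* (**MCR**), which Wang and Shahrampour [1] analyzed for imputation. MCR adds to a fitting loss the discrepancy, as judged by a class of critics, between an imputed sample and an observed one. Their analysis separates the error of the observed sample, which depends only on the critics, from the error of the imputed sample, which depends on critics composed with predictors.

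A transport kernel imputes a destination for each source point, so the same separation applies. The difficulty lies in the second error, because the class of possible kernels is too rich for uniform convergence at the desired rate. Evaluating each kernel on a fresh point avoids this on clean data. An adversary who has seen the whole sample, however, can make early points carry information about later ones.

Our contributions are as follows.

- We prove that a one-pass MCR procedure generalizes under adaptive corruption, with error linear in the corrupted fraction and no dependence on the complexity of the kernel class (Theorem 3).
- We give a computable score that selects the regularization weight (Theorem 4). This yields the upper bound in Table I (Theorem 5).
- We prove a matching lower bound (Theorem 6). It improves the known dependence on $d$ for every $p$, and the exponent of $\rho$ for every $p>1$.

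### Preliminaries and Notations

For a kernel $\kappa$, the output law at $x$ is $\kappa(x)$, the pushforward is $\kappa\mu$, and the joint law of input and output is $\mu\otimes\kappa$. For a signed measure $m$, we write $m(f)=\int f\,dm$ and $\|m\|_1$ for the total mass of $|m|$. If $m$ is a measure on pairs, $m^{(2)}$ is its second marginal. Constants $C$ are absolute, while $C_p,c_p$ depend only on $p$. Both may change between lines.

**Table II. Notation.**

| Symbol | Meaning |
|---|---|
| $c(x,y)$ | Normalized cost $(\lVert x-y\rVert/\sqrt d)^p$, at most $1$ on the cube |
| $\overline W_p,\ \overline{\mathcal E}_p$ | $W_p/\sqrt d$ and $\mathcal E_p/\sqrt d$ |
| $L$ | $\lceil\log_2(2n)\rceil$ |
| $\mathcal P_j$ | Partition of the cube into $2^{jd}$ dyadic cubes |
| $\mathcal X_J,\ M$ | Centers of the cubes in $\mathcal P_J$, and their number $2^{Jd}$ |
| $T,\ \xi$ | Number of training steps, and corruption probability per step |

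## II. Measure Consistency Regularization for Transport Maps

### A. Estimation from Corrupted Samples

The clean data are independent samples $U_1,\dots,U_n\sim\mu$ and $V_1,\dots,V_n\sim\nu$.

**Definition 1.** An $(\epsilon,\rho)$-*adversary* knows $\mu$, $\nu$, the estimator and all clean data. It returns points $\tilde U_i,\tilde V_i\in\mathbb R^d$ such that, for some $I_U,I_V\subseteq[n]$ of size at most $\epsilon n$,
$$
\frac1n\sum_{i\notin I_U}\|\tilde U_i-U_i\|^p\le\rho^p,\qquad \frac1n\sum_{i\notin I_V}\|\tilde V_i-V_i\|^p\le\rho^p .
$$

The estimator sees only the returned points and may then draw random numbers. For $\epsilon\in[0,1]$ and $\rho\ge0$, the minimax risk is
$$
\mathcal R(n,d,\epsilon,\rho):=\inf_{\hat\kappa}\ \sup_{\mu,\nu,\text{ adversary}}\mathbb E\,\mathcal E_p(\hat\kappa;\mu,\nu).
$$

### B. A Multiscale Critic

Fix $J\ge1$. We define a feature map $\Phi$ and a box $\Omega$, with one coordinate for each $A\in\mathcal P_j$, $1\le j\le J$:
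$$
\Phi_A(y):=2^{j(d/2-p)/2}\,\mathbf 1\{y\in A\},\qquad \Omega:=\big\{w:\ |w_A|\le 2^{-j(d/2+p)/2}\big\}.
$$
With $\Gamma:=\sum_{j=1}^J2^{j(d/2-p)}$, we have $\|\Phi(y)\|^2=\Gamma$ and $\|w\|^2\le\Gamma$ on $\Omega$. The critics are $g_w=\langle w,\Phi\rangle$ for $w\in\Omega$. They induce the integral probability metric
$$
\|m\|_{\mathcal G}:=\max_{w\in\Omega}m(g_w)=\sum_{j=1}^J2^{-jp}\sum_{A\in\mathcal P_j}|m(A)|.
$$
For a signed measure on $\mathcal X_J^2$, we set $\|m\|_*:=|m(c)|+\|m^{(2)}\|_{\mathcal G}$.

**Lemma 1.** The following hold.

1. For probability measures $\alpha,\alpha'$ on $\mathcal X_J$, $\overline W_p(\alpha,\alpha')\le2\|\alpha-\alpha'\|_{\mathcal G}^{1/p}$.
2. $\|m\|_{\mathcal G}\le\|m\|_1$ and $\|m\|_*\le2\|m\|_1$.
3. If $m_1,\dots,m_T$ are martingale differences with $\|m_t\|_1\le B$, then $\mathbb E\|\frac1T\sum_t m_t\|_{\mathcal G}\le B\Gamma/\sqrt T$. For measures on pairs, $\mathbb E\|\frac1T\sum_t m_t\|_*\le B(1+\Gamma)/\sqrt T$.

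### C. The Regularized Objective

For distributions $\mu',\nu'$ on $\mathcal X_J$ and a weight $\lambda\in(0,1]$, the MCR objective is
$$
\lambda\,(\mu'\otimes\kappa)(c)+\|\kappa\mu'-\nu'\|_{\mathcal G}.
$$
We optimize it by letting the kernel respond to the current critic. Put $\eta=T^{-1/2}$ and $\tau=\eta\Gamma$, and define
$$
\kappa_w(y\mid x)\propto\exp\Big(-\frac{\lambda c(x,y)+g_w(y)}{\tau}\Big),\qquad y\in\mathcal X_J .
$$
Given observed pairs $\tilde Z_t=(\tilde X_t,\tilde Y_t)\in\mathcal X_J^2$, start from $w_1=0$ and iterate
$$
w_{t+1}=\Pi_\Omega\big(w_t+\eta F(w_t;\tilde Z_t)\big),\qquad F(w;(x,y)):=\kappa_w(x)(\Phi)-\Phi(y), \tag{1}
$$
where $\Pi_\Omega$ is Euclidean projection. The output is the average kernel $\bar\kappa_\lambda:=\frac1T\sum_{t\le T}\kappa_{w_t}$.

## III. Literature Review

**I) Transport Map Estimation:** Minimax theory for smooth maps and uncorrupted data was developed in [3], [4]. Balakrishnan [5] studies the estimation of maps that need only be valid rather than optimal. The closest work is [2]. It introduced $\mathcal E_p$ and the robust problem considered here, and it uses convolution to handle Wasserstein perturbations, as we do. The related task of estimating one distribution under both kinds of corruption is treated in [6].

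**II) Adaptive Adversaries:** Blanc and Valiant [7] show that subsampling reduces adaptive adversaries to oblivious ones at a polynomial cost in sample size. A polynomial separation does occur in mean testing [8]. A general reduction therefore cannot be expected to preserve minimax rates, and our argument uses the specific dynamics of (1).

**III) Consistency Objectives and Generalization:** Our objective has the same form as that of [1], from which we take the separation of observed-sample and imputed-sample errors. That work also monitors a training-time certificate. Stochastic ascent on entropic dual potentials appears in [9], and Lemma 1(1) is the standard dyadic coupling bound [10]. Our proof uses online regret bounds [11], [12], nonexpansiveness of gradient steps [13], Maurey's sparsification [14], and chained and per-sample information bounds [15], [16]. The new step is to sparsify the adversary's effect on the trajectory and to chain over the resulting runs.

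## IV. Finite-Sample Estimation-Error Analysis

We first reduce both kinds of corruption to replacements on the grid. Let $\sigma=\rho^{1/(p+1)}$. Let $Q$ be the kernel that adds $\mathcal N(0,\sigma^2I_d)$ noise, projects onto the cube, and rounds to $\mathcal X_J$. Apply $Q$ independently to every observed point, shuffle the two lists independently, and pair them to obtain $\tilde Z_1,\dots,\tilde Z_n$. Write $\mu'=Q\mu$, $\nu'=Q\nu$ and $W_0=\overline W_p(\mu',\nu')$.

**Assumption 1.** There are i.i.d. pairs $Z_t=(X_t,Y_t)\sim\mu'\times\nu'$ such that the sequence $(Z_t,\tilde Z_t)_{t\le n}$ is exchangeable and $\mathbb P(Z_t\ne\tilde Z_t)\le\xi$, where $\xi\in[1/n,1]$.

**Lemma 2.** For every $(\epsilon,\rho)$-adversary, Assumption 1 holds with
$$\xi=\min\{1,\ 2\epsilon+2\rho^{p/(p+1)}+1/n\}.$$
Moreover, every kernel $\kappa$ on $\mathcal X_J$ satisfies
$$
\overline{\mathcal E}_p(\kappa\circ Q;\mu,\nu)\le\overline{\mathcal E}_p(\kappa;\mu',\nu')+C_p(\sigma+2^{-J}).
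$$

The analysis compares three joint measures:
$$
\hat\pi_\lambda:=\frac1T\sum_{t\le T}\delta_{\tilde X_t}\otimes\kappa_{w_t},\qquad 
\pi^\circ_\lambda:=\frac1T\sum_{t\le T}\delta_{X_t}\otimes\kappa_{w_t},\qquad 
\bar\pi_\lambda:=\mu'\otimes\bar\kappa_\lambda .
$$
The first is the observable imputed measure. The second applies the same kernels to the clean points, and the third is the population measure. We also write $\hat\nu:=\frac1T\sum_{t\le T}\delta_{\tilde Y_t}$.

### A. Ideal Regime

Without corruption, $w_t$ is independent of $X_t$. Then $\pi^\circ_\lambda-\bar\pi_\lambda$ is an average of martingale differences, and Lemma 1 gives
$$
\mathbb E\|\pi^\circ_\lambda-\bar\pi_\lambda\|_*\le 2(1+\Gamma)/\sqrt T .
$$
Only the critic class appears in this bound.

### B. Non-ideal Regime

Under adaptive corruption the independence fails. The replacements in the first $T$ steps can carry about $\xi TL$ nats. A direct information bound then gives an error of order $\sqrt{\xi TL/n}$, which is of order $\xi$ only if all but a fraction $\xi/L$ of the data is discarded. The next theorem shows that a logarithmic reduction in sample size is enough.

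**Theorem 3.** Suppose Assumption 1 holds, $2\le M\le n$ and $1\le T\le n/L$. Then, for every $\lambda\in(0,1]$:

1. The empirical objective satisfies
$$
\mathbb E\big[\lambda\hat\pi_\lambda(c)+\|\hat\pi_\lambda^{(2)}-\hat\nu\|_{\mathcal G}\big]\le\lambda W_0^p+5\xi+(4+\log M)\frac{\Gamma}{\sqrt T}. \tag{2}
$$
2. The imputed measure generalizes:
$$
\mathbb E\|\pi^\circ_\lambda-\bar\pi_\lambda\|_*\le CL\Big(\frac{1+\Gamma}{\sqrt T}+\xi\sqrt{\frac{TL}{n}}\Big). \tag{3}
$$

The proof of (3) replays training while keeping each corruption with probability $2^{-k}$ and amplifying the survivors by $2^k$. The replayed kernels are within about $\sqrt{2^k\xi}$ of the actual ones in root mean square. They reveal only about $2^{-k}\xi$ nats about the next point, up to the factor $TL/n$. The distance times the square root of the information is thus linear in $\xi$ at every resolution $k$.

## V. Handling the Optimality Gap

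A small $\lambda$ favors feasibility, while a large one favors low cost. For $p>1$ the appropriate weight depends on $W_0$ and $\xi$, both unknown. We select it from
$$\Lambda:=\{2^{-i}:\ i=0,1,2,\dots\}\cap[1/(8pn),1]$$
using the scores
$$
S_\lambda:=\bar\pi_\lambda(c)^{1/p}+4\|\bar\pi_\lambda^{(2)}-\nu'\|_{\mathcal G}^{1/p},\qquad 
\hat S_\lambda:=\hat\pi_\lambda(c)^{1/p}+4\|\hat\pi_\lambda^{(2)}-\hat\nu\|_{\mathcal G}^{1/p}.
$$
The second score is available at the end of training. Its accuracy is governed by
$$
\Delta:=\max_{\lambda\in\Lambda}\|\hat\pi_\lambda-\bar\pi_\lambda\|_*+\|\hat\nu-\nu'\|_{\mathcal G}.
$$

**Theorem 4.** If $\hat\lambda$ minimizes $\hat S_\lambda$ over $\Lambda$, then for every $\lambda\in\Lambda$,
$$
\overline{\mathcal E}_p(\bar\kappa_{\hat\lambda};\mu',\nu')\le S_\lambda-W_0+10\Delta^{1/p}.
$$

*Proof.* Let $a=\bar\pi_{\hat\lambda}(c)^{1/p}$ and let $\phi$ be the normalized feasibility gap of $\bar\kappa_{\hat\lambda}$. The triangle inequality gives $a\ge W_0-\phi$, so $[a-W_0]_+\le a-W_0+\phi$. By Lemma 1(1),
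$$\overline{\mathcal E}_p(\bar\kappa_{\hat\lambda};\mu',\nu')\le a+2\phi-W_0\le S_{\hat\lambda}-W_0.$$
Since $|u^{1/p}-v^{1/p}|\le|u-v|^{1/p}$, every score satisfies $|S_\lambda-\hat S_\lambda|\le5\Delta^{1/p}$. Hence $S_{\hat\lambda}\le S_\lambda+10\Delta^{1/p}$. ∎

> **Algorithm 1: One-Pass MCR with Score-Based Selection**
>
> **Require:** the corrupted samples and $\rho$.
>
> 1. Set $n_0=n/L^{11}$. If $n_0<2^d$, return any kernel into the cube.
> 2. Let $J$ be the largest integer with $2^{Jd}\le n_0$, and let $T=\lfloor n/L^5\rfloor$.
> 3. Apply $Q$, shuffle and pair the observations as in Section IV.
> 4. For each $\lambda\in\Lambda$, run (1) for $T$ steps and compute $\hat S_\lambda$.
> 5. Return $\hat\kappa=\bar\kappa_{\hat\lambda}\circ Q$.

**Theorem 5.** For all $n,d,\epsilon,\rho$, all $\mu,\nu$ on $[0,1]^d$ and every $(\epsilon,\rho)$-adversary, Algorithm 1 satisfies
$$
\mathbb E\,\mathcal E_p(\hat\kappa;\mu,\nu)\le C_p\sqrt d\,\min\Big\{1,\ \epsilon^{1/p}+\rho^{1/(p+1)}+\Big(\frac{\log^{11}(2n)}{n}\Big)^{1/(d\vee2p)}\Big\}.
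$$

**Remark 1.**

1. Each update costs $O(M(d+J))$ operations, so training takes $O_p(n^2)$ in total.
2. Private randomness is not needed for the statistical guarantee. Before selecting $\hat\lambda$, replace $\bar\kappa_\lambda$, $\hat\pi_\lambda$ and $\hat\nu$ by their expectations over the smoothing and the shuffles. Both $\Delta$ and the objective in (2) are convex in these quantities. The proof therefore also applies to this deterministic, but inefficient, estimator.

## VI. Matching Lower Bounds

**Theorem 6.** For all $n,d,\epsilon,\rho$,
$$
\mathcal R(n,d,\epsilon,\rho)\ge c_p\sqrt d\,\min\big\{1,\ \epsilon^{1/p}+\rho^{1/(p+1)}+n^{-1/(d\vee2p)}\big\}.
$$

The outlier and sampling terms follow from standard constructions [2], [17], which we repeat to track the dimension. The perturbation term needs a new one.

We spread the source over a small cube of half-width $s$ and place the target on an error-correcting code. A kernel that ignores its input pays an optimality gap of order $s\sqrt d$. A kernel that uses its input is sensitive to displacements of size $\rho$, which send a fraction of order $\rho/s$ of the mass to other codewords. Since codewords are far apart, the feasibility gap is then of order $\sqrt d(\rho/s)^{1/p}$. The two effects balance at $s\asymp\rho^{1/(p+1)}$.

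## VII. Conclusion

We determined the minimax error of transport kernel estimation on the cube under adaptive corruption. (i) The dependence on $\epsilon$, $\rho$ and $d$ is sharp up to constants depending only on $p$. (ii) The sampling term matches the rate for estimating the target distribution alone, up to a logarithmic factor. (iii) One-pass MCR attains these rates without knowing $\epsilon$.

We have not removed the logarithmic factor or the need to know $\rho$, and our guarantees hold in expectation. These points, together with unbounded domains, remain open.

## Appendix: Omitted Proofs

### Proof of Lemma 1

For (1), first match common mass at each grid point, at no cost. Then move up the dyadic tree, matching as much remaining mass as possible inside each cube. After a cube $A$ is processed, its unmatched mass is $|\alpha(A)-\alpha'(A)|$. Matching inside a cube of $\mathcal P_{j-1}$ has normalized cost at most $2^{-(j-1)p}$ per unit. The total cost is therefore at most $2^p\|\alpha-\alpha'\|_{\mathcal G}$.

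Claim (2) follows from $\sum_{j\ge1}2^{-jp}\le1$ and $0\le c\le1$.

For (3), use $\|m\|_{\mathcal G}\le\sqrt\Gamma\,\|m(\Phi)\|$ and $\|m_t(\Phi)\|\le B\sqrt\Gamma$, together with orthogonality of martingale differences in $L^2$. The scalar term $m_t(c)$ is handled in the same way. ∎

### Proof of Lemma 2

Suppose $\sigma>0$. Pinsker's inequality for Gaussians gives $\mathrm{TV}(Q(x),Q(x'))\le\|x-x'\|/\sigma$. Conditionally on all data, draw maximal couplings of $Q(U_i)$ and $Q(\tilde U_i)$, independently over $i$, and do the same for the target points. The clean outputs are independent i.i.d. samples from $\mu'$ and $\nu'$. The corrupted outputs have the law used by the algorithm.

By Jensen's inequality, the expected fraction of mismatches in each list is at most $\epsilon+\rho/\sigma=\epsilon+\rho^{p/(p+1)}$. If $\rho=0$, the same bound is immediate. Applying the algorithm's shuffles to the coupled lists gives Assumption 1.

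Next, $Q$ moves any point of the cube by at most $b:=C_p\sigma+2^{-J}$ in normalized $L^p$ distance. By Minkowski's inequality, composing with $Q$ increases the normalized $L^p$ cost by at most $b$. Also $\overline W_p(\mu,\nu)\ge W_0-2b$ and $\overline W_p(\nu,\nu')\le b$. The error thus increases by at most $4b$. ∎

### Proof of Theorem 3, Part 1

Write $F_t=F(w_t;\tilde Z_t)$. It is a difference of two nonnegative vectors of norm at most $\sqrt\Gamma$, so $\|F_t\|^2\le2\Gamma$. For every $w\in\Omega$, projected ascent satisfies [11]
$$
\sum_{t\le T}\langle w-w_t,F_t\rangle\le\frac{\|w\|^2}{2\eta}+\frac\eta2\sum_{t\le T}\|F_t\|^2\le\frac32\Gamma\sqrt T .
$$
A distribution on $M$ points proportional to $e^{-\psi/\tau}$ gives $\psi$ a mean of at most $\min\psi+\tau\log M$.

Let $\kappa^*$ be an optimal kernel from $\mu'$ to $\nu'$, and put $\zeta(x,y)=\kappa^*(x)-\delta_y$. Combining the two facts gives
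$$
\lambda\hat\pi_\lambda(c)+\|\hat\pi^{(2)}_\lambda-\hat\nu\|_{\mathcal G}
\le\frac1T\sum_{t\le T}\Big[\lambda(\delta_{\tilde X_t}\otimes\kappa^*)(c)+\zeta(\tilde Z_t)(g_{w_t})\Big]+\Big(\frac32+\log M\Big)\frac\Gamma{\sqrt T}.
$$
The first term in brackets has mean at most $\lambda W_0^p+\xi$.

For the second, $w_t$ is a function of $\tilde Z_{<t}$. Exchangeability lets us replace $\tilde Z_t$ by any $\tilde Z_i$ with $i\ge t$, so
$$
\mathbb E\,\zeta(\tilde Z_t)(g_{w_t})\le\mathbb E\Big\|\frac1{n-t+1}\sum_{i=t}^n\zeta(\tilde Z_i)\Big\|_{\mathcal G}\le4\xi+\frac{2\Gamma}{\sqrt T}.
$$
The last step replaces $\tilde Z_i$ by $Z_i$ and applies Lemma 1. It uses $\mathbb E\zeta(Z_i)=0$, $\|\zeta\|_1\le2$ and $n-t+1\ge T$. This proves (2). ∎

### Proof of Theorem 3, Part 2

We need two auxiliary results.

**Lemma 7.** For $w,w'\in\Omega$ and $z=(x,y)$, let $D=\|\kappa_w(x)-\kappa_{w'}(x)\|_1$. Then
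$$
\|w+\eta F(w;z)-w'-\eta F(w';z)\|^2\le\|w-w'\|^2-\eta^2\Gamma D^2 .
$$

*Proof.* Write $P=\kappa_w(x)$ and $P'=\kappa_{w'}(x)$. Up to an additive constant, $g_w-g_{w'}=-\tau\log(P/P')$. By Pinsker's inequality,
$$
\langle F(w;z)-F(w';z),w-w'\rangle=-\tau\big[\mathrm{KL}(P\|P')+\mathrm{KL}(P'\|P)\big]\le-\tau D^2 .
$$
Also $\|F(w;z)-F(w';z)\|^2\le\Gamma D^2$. Expand the square and use $\tau=\eta\Gamma$. ∎

**Lemma 8.** For distributions $P,P'$ on a finite set and a function $\varphi$ with values in $[0,2]$,
$$
\sum_x\varphi(x)|P(x)-P'(x)|\le2\sqrt{P(\varphi^2)\,\mathrm{KL}(P\|P')}+2\,\mathrm{KL}(P\|P').
$$

*Proof.* Pointwise, $|P-P'|\le2\sqrt P\,|\sqrt P-\sqrt{P'}|+(\sqrt P-\sqrt{P'})^2$. Apply Cauchy–Schwarz and $\sum_x(\sqrt P-\sqrt{P'})^2\le\mathrm{KL}(P\|P')$. ∎

**Step 1: Sparsified runs.** Call step $t$ *corrupted* if $Z_t\ne\tilde Z_t$. Write $w^0_t=w_t$ and $u^0_t=F(w_t;\tilde Z_t)-F(w_t;Z_t)$.

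At each corrupted step, use fresh independent randomness to draw
$$
A_t\sim\kappa_{w_t}(X_t),\qquad \tilde A_t\sim\kappa_{w_t}(\tilde X_t),\qquad K_t\in\{0,\dots,L\}\ \text{ with }\ \mathbb P(K_t\ge k)=2^{-k}.
$$
For $1\le k\le L$, set
$$
u^k_t:=2^k\,\mathbf 1\{t\text{ corrupted},\,K_t\ge k\}\,\big(\Phi(\tilde A_t)-\Phi(\tilde Y_t)-\Phi(A_t)+\Phi(Y_t)\big).
$$
Run $k$ starts at $w_1^k=0$ and follows
$$
w^k_{t+1}=\Pi_\Omega\big(w^k_t+\eta F(w^k_t;Z_t)+\eta u^k_t\big).
$$
For $k=0$ this recursion is exactly (1). The other runs are used only in the proof.

Condition on all clean and corrupted pairs and on the earlier auxiliary draws. This fixes $w_t^0$ and $w_t^k$. The vector $u_t^k$ then has mean $u^0_t$ and second moment at most $8\Gamma2^k\mathbf 1\{t\text{ corrupted}\}$.

Let $D_{t,k}=\|\kappa_{w^k_t}(X_t)-\kappa_{w^0_t}(X_t)\|_1$. Nonexpansiveness of $\Pi_\Omega$ and Lemma 7 give
$$
\mathbb E\|w^k_{t+1}-w^0_{t+1}\|^2\le\mathbb E\|w^k_t-w^0_t\|^2-\eta^2\Gamma\,\mathbb ED_{t,k}^2+8\eta^2\Gamma2^k\xi .
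$$
Summing over $t$ yields
$$
\frac1T\sum_{t\le T}\mathbb ED_{t,k}^2\le8\cdot2^k\xi. \tag{4}
$$

**Step 2: Information in a run.** For $0\le k\le L$, define the record $R^k_t=(\tilde Z_t,A_t,\tilde A_t,K_t)$ if $t$ is corrupted and $K_t\ge k$. Otherwise let $R_t^k$ be blank. Put $\mathcal H^k_t=(Z_{<t},R^k_{<t})$. This history determines $w^j_t$ for every $j\ge k$.

A record is nonblank with probability at most $2^{-k}\xi$ and has at most $(L+1)M^4$ nonblank values. Since $M\le n$ and $\xi\ge1/n$, its entropy satisfies
$$
H(R^k_t)\le2^{-k}\xi\log\frac{e(L+1)M^4}{2^{-k}\xi}\le CL2^{-k}\xi .
$$
The clean pairs are independent, so
$$
H(R^k_{<t})\ge I(Z_t,\dots,Z_n;R^k_{<t}\mid Z_{<t})=I(Z_t,\dots,Z_n;\mathcal H^k_t)\ge\sum_{i=t}^nI(Z_i;\mathcal H^k_t).
$$
The history $\mathcal H_t^k$ depends only on the first $t-1$ coupled pairs and auxiliary randomness. By exchangeability, all terms in the last sum are equal. As $T\le n/2$, for every $t\le T$ we obtain
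$$
I(X_t;\mathcal H^k_t)\le\iota_k:=C\,2^{-k}\xi\,\frac{TL}{n}. \tag{5}
$$

**Step 3: Chaining.** Define
$$
f^k_t(x):=\delta_x\otimes\kappa_{w^k_t}-\delta_x\otimes\kappa_{w^{k+1}_t}\quad(k<L),\qquad f^L_t(x):=\delta_x\otimes\kappa_{w^L_t}.
$$
The function $f^k_t$ is determined by $\mathcal H^k_t$, and $\|f^k_t(x)\|_1\le2$. The sum over $k$ telescopes to $\delta_x\otimes\kappa_{w_t}$. Moreover,
$$
s_k^2:=\frac1T\sum_{t\le T}\mathbb E\|f^k_t(X_t)\|_1^2\le48\cdot2^k\xi . \tag{6}
$$
For $k<L$ this follows from (4) and the triangle inequality. For $k=L$ it follows from $2^L\xi\ge1$.

Let $P^k_t$ be the conditional law of $X_t$ given $\mathcal H^k_t$. Then
$$
\pi^\circ_\lambda-\bar\pi_\lambda=\sum_{k=0}^L\frac1T\sum_{t\le T}\Big[f^k_t(X_t)-\sum_xP^k_t(x)f^k_t(x)\Big]+\sum_{k=0}^L\frac1T\sum_{t\le T}\sum_x\big(P^k_t(x)-\mu'(x)\big)f^k_t(x).
$$
For each $k$, the bracketed terms are martingale differences for the histories $\mathcal H^k_t$, with $\|\cdot\|_1$ at most $4$. By Lemma 1(3), their average has expected $\|\cdot\|_*$ at most $4(1+\Gamma)/\sqrt T$.

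For the second sum, apply Lemma 8 with $P=P_t^k$, $P'=\mu'$ and $\varphi(x)=\|f^k_t(x)\|_1$. By (5), $\mathbb E\,\mathrm{KL}(P^k_t\|\mu')\le\iota_k$. Cauchy–Schwarz and Lemma 1(2) bound the expected $\|\cdot\|_*$ of the $k$-th term by
$$
4s_k\sqrt{\iota_k}+4\iota_k\le C\xi\sqrt{TL/n},
$$
where we used (6) and $TL\le n$. Summing over the $L+1$ levels proves (3). ∎

### Proof of Theorem 5

Every kernel into the cube has $\overline{\mathcal E}_p\le2$. This proves the claim when $n_0<2^d$, so assume otherwise.

Then $T\ge n/(2L^5)$ and $1+\Gamma\le L\max\{1,2^{J(d/2-p)}\}$. With $\alpha_n:=n_0^{-1/(d\vee2p)}$, the choices of $J$ and $T$ give
$$
L^2\frac{1+\Gamma}{\sqrt T}\le\sqrt2\,\alpha_n^p,\qquad L^2\sqrt{\frac{TL}n}\le1,\qquad 2^{-J}\le2\alpha_n. \tag{7}
$$

Let $\hat\xi$ be the fraction of corrupted steps among the first $T$, so that $\mathbb E\hat\xi\le\xi$. For all $\lambda$ simultaneously, $\|\hat\pi_\lambda-\pi^\circ_\lambda\|_*\le4\hat\xi$. Lemma 1 also gives $\mathbb E\|\hat\nu-\nu'\|_{\mathcal G}\le2\xi+2\Gamma/\sqrt T$.

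Sum (3) over the $|\Lambda|\le C_pL$ weights and use (2) and (7). This shows that $\beta^p:=C_p(\xi+\alpha_n^p)$, with $C_p\ge1$ large enough, satisfies
$$
\mathbb E\Delta\le\beta^p,\qquad \lambda a_\lambda^p+b_\lambda^p\le\lambda W_0^p+\beta^p\quad\text{for all }\lambda\in\Lambda, \tag{8}
$$
where $a_\lambda^p:=\mathbb E\bar\pi_\lambda(c)$ and $b_\lambda^p:=\mathbb E\|\bar\pi_\lambda^{(2)}-\nu'\|_{\mathcal G}$. We may assume $\beta\le1$, since otherwise the claim is trivial.

The triangle inequality, Lemma 1(1) and Jensen's inequality give $a_\lambda\ge W_0-2b_\lambda$. Hence
$$
W_0^p-a_\lambda^p\le2pW_0^{p-1}b_\lambda. \tag{9}
$$
Set $\lambda_0=\frac1{4p}\big(\beta/(W_0\vee\beta)\big)^{p-1}$. Since $W_0\le1$ and $\beta^{p-1}\ge\beta^p\ge1/n$, there is a deterministic $\lambda\in\Lambda\cap[\lambda_0/2,\lambda_0]$.

For this weight, (8) and (9) give $b_\lambda^p\le\frac12\beta^{p-1}b_\lambda+\beta^p$, which forces $b_\lambda\le2\beta$. Equation (8) also gives
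$$
a_\lambda^p\le W_0^p+8p\beta(W_0\vee\beta)^{p-1}\le(W_0+8p\beta)^p .
$$
By Jensen's inequality, $\mathbb ES_\lambda\le a_\lambda+4b_\lambda\le W_0+(8p+8)\beta$. Theorem 4 then yields
$$\mathbb E\,\overline{\mathcal E}_p(\bar\kappa_{\hat\lambda};\mu',\nu')\le(8p+18)\beta.$$
Lemma 2 and (7) complete the proof, because $\xi^{1/p}\le C(\epsilon^{1/p}+\rho^{1/(p+1)}+\alpha_n)$. ∎

### Proof of Theorem 6

It suffices to prove the three terms separately.

**The perturbation term.** Assume $\rho>0$ and center the cube at the origin. Let $\mathcal C\subseteq\{\pm1\}^d$ be a maximal set whose pairwise Hamming distances exceed $d/4$. By maximality, every $v\in\{\pm1\}^d$ has a codeword $z(v)$ with $\langle v,z(v)\rangle\ge d/2$. Distinct points of $\mathcal C/2$ are at distance at least $\sqrt d/2$.

Put $r=(\rho\wedge1)^{1/(p+1)}$, $s=s_pr$ and $\delta=r^p$, where $s_p\le1/4$ is a small constant. Let $\mu_0$ be uniform on $[-s,s]^d$. Let $\nu$ be the law of $z(\operatorname{sign}X)/2$ for $X\sim\mu_0$. For $1\le i\le d$, let $\mu_i$ have density $1+\delta x_i/s$ with respect to $\mu_0$.

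Under $\mu_i$, the adversary replaces the $i$-th coordinate $st$ of each source point by $s\big(t+\delta(t^2-1)/2\big)$. This map sends $\mu_i$ to $\mu_0$ and moves each point by at most $\delta s/2\le\rho$. The observations therefore have the same law in all $d+1$ problems $(\mu_i,\nu)$.

We first bound $W_p(\mu_0,\nu)$. Let $z=z(\operatorname{sign}X)$ and $\theta=\langle X,z\rangle/d$. Then $|\theta|\le s$. Since magnitudes and signs are independent, $\mathbb E\theta\ge s/4$. Also
$$
\|X-z/2\|\le\tfrac{\sqrt d}2\sqrt{1+4s^2-4\theta}\le\tfrac{\sqrt d}2\,(1+2s^2-2\theta).
$$
A second-order expansion of the $p$-th power, followed by $(1+u)^{1/p}\le1+u/p$, gives
$$
W_p(\mu_0,\nu)\le\sqrt d\,\big(\tfrac12-\tfrac s4+C_ps^2\big)\le\sqrt d\,\big(\tfrac12-\tfrac s5\big) \tag{10}
$$
when $s_p$ is small enough.

Now fix any kernel $\kappa$, and let $\kappa'$ round its output to the nearest point of $\mathcal C/2$. Under any source law, the $L^p$ size of this rounding is at most the feasibility gap of $\kappa$. Therefore
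$$e_i:=\mathcal E_p(\kappa';\mu_i,\nu)\le3\,\mathcal E_p(\kappa;\mu_i,\nu),\qquad 0\le i\le d.$$

Draw $(X,Z/2)\sim\mu_0\otimes\kappa'$. Projecting onto the direction of $Z$ gives $\|X-Z/2\|\ge\sqr d/2-\langle X,Z\rangle/\sqrt d$. Together with (10), this shows that either $e_0\ge s\sqrt d/10$ or $\mathbb E\langle X,Z\rangle\ge sd/10$.

In the second case, let $t_i=\mathrm{TV}(\kappa'\mu_i,\kappa'\mu_0)$, which is at most $\delta$. Changing the source from $\mu_0$ to $\mu_i$ changes the mean of $Z_i$ by $\delta\,\mathbb E[X_iZ_i]/s$, and this change is at most $2t_i$. Hence $\frac1d\sum_it_i\ge\delta/20$. Because the codewords are separated,
$$
e_0+e_i\ge W_p(\kappa'\mu_i,\kappa'\mu_0)\ge\tfrac{\sqrt d}2\,t_i^{1/p}\ge\tfrac{\sqrt d}2\,\delta^{1/p-1}t_i .
$$
In both cases,
$$
e_0+\frac1d\sum_{i=1}^de_i\ge\sqrt d\,\min\Big\{\frac s{10},\frac{\delta^{1/p}}{40}\Big\}\ge c_p\sqrt d\,r .
$$
Taking expectations over the common law of the estimator gives $\mathcal R\ge c_p\sqrt d\,r$.

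**The outlier term.** In this part and the next, take $\mu$ to be a known point mass. Then $\hat\kappa\mu$ is an estimator of $\nu$, and its $W_p$ error is at most $\mathcal E_p$.

Let $v,v'$ be opposite corners of the cube. Compare $\nu_0=\delta_v$ with $\nu_1=(1-\frac\epsilon2)\delta_v+\frac\epsilon2\delta_{v'}$. Under $\nu_1$, Markov's inequality shows that with probability at least $1/2$ there are at most $\epsilon n$ samples at $v'$. On this event the adversary moves them all to $v$, and the data coincide with those under $\nu_0$. Thus
$$3\mathcal R\ge W_p(\nu_0,\nu_1)=\sqrt d\,(\epsilon/2)^{1/p}.$$

**The sampling term.** Take $k\le n$ pairs of points in the cube, with all $2k$ points at mutual distance at least $h$. Set $\gamma=\frac14\sqrt{k/n}$. For $v\in\{\pm1\}^k$, let $\nu_v$ give masses $(1\pm\gamma v_j)/(2k)$ to the two points of pair $j$. Then
$$
W_p(\nu_v,\nu_{v'})\ge h\Big(\gamma\,\frac{\mathrm{Ham}(v,v')}{k}\Big)^{1/p}\ge h\gamma^{1/p}\,\frac{\mathrm{Ham}(v,v')}{k}.
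$$
For neighboring sign vectors, the $n$-sample KL divergence is at most $3n\gamma^2/k=3/16$, so the total variation distance is below $1/3$. Under a uniform prior, any estimate of $v$ therefore errs on each coordinate with probability at least $1/3$. Rounding $\hat\kappa\mu$ to the nearest $\nu_v$ at most doubles its error. Hence $\mathcal R\ge h\gamma^{1/p}/6$.

For $k=1$, opposite corners give $h=\sqrt d$, and so $\mathcal R\ge c_p\sqrt d\,n^{-1/(2p)}$.

For $k=n$, note that a ball of radius $h$ has volume at most $(h\sqrt{2\pi e/d})^d$. A maximal $h$-separated subset of the cube therefore has at least $2n$ points when $h=\sqrt{d/(2\pi e)}\,(2n)^{-1/d}$. This gives $\mathcal R\ge c_p\sqrt d\,n^{-1/d}$ and completes the proof. ∎
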